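\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact and Approximate Closure of Mean Field Games\\ Coupled Through One Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider games in which the players control their velocity at quadratic cost and interact through one polynomial moment of the population. We ask how many numbers describing the population a player has to know. Suppose that the running and terminal costs are autonomous, polynomial in the state, analytic and not both constant in the moment, and bounded below by a quadratic. Suppose also that the leading form of the moment vanishes only at the origin. Then the master equation, with or without idiosyncratic noise, has a smooth local solution depending on finitely many continuous, time-independent statistics if and only if both costs are at most quadratic in the state. If they are not, then for all but countably many coupling strengths a smooth value function of the $N$-player game needs at least $N-1$ statistics. Approximation is much cheaper. For deterministic games with convex costs, uniformly analytic data and bounded equilibria, the worst-case number of moments needed for a forecast of accuracy $\eps$ is $\exp(\Theta(\sqrt{\log(1/\eps)}))$. This holds on every fixed horizon, with the worst case taken over all state dimensions.
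\end{abstract}

\section{Introduction}

In many agent-based models the individuals feel each other only through a single average, such as a price or a total demand. When the agents optimize and their number is large, the model becomes a mean field game (MFG) \cite{HMC,LL}. The value function of a player then solves the master equation \cite{CDLL}, whose argument is the whole distribution of states. It is tempting to replace this distribution by the average that enters the costs, or by that average and a few others.

Frank, Herty and Trimborn \cite{FHT} base their formal derivation of MFG systems on this idea. Their players interact through one empirical moment $\frac1N\sum_m\Phi(x_m)$ of a polynomial $\Phi$. The value function is represented by a function $W$ of time, of the player's own state and of the same moment of the other players, so that no derivatives with respect to measures are needed. They assume that such a $W$ exists, as a solution of an averaged discrete Bellman system. This suggests a question. \emph{If the costs see one moment of the population, how many does the value function see?}

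Sufficient conditions for a finite answer are known. Quadratic costs are the standard case, see e.g.\ \cite{BP,RI}. The closest work is that of Lasry, Lions and Seeger \cite{LLS}, who give algebraic conditions under which the deterministic master equation reduces to finitely many moments. In static demand theory, Gorman \cite{Go} showed that linearity is also necessary for aggregation. We know of no such necessity theorem for MFGs that allows an arbitrary finite number of statistics. Approximate reductions are widely used in economics since Krusell and Smith \cite{KS}, more recently with learned test functions \cite{HYE}. They are analyzed for the growth model in \cite{CKW} and for prescribed agent dynamics in \cite{ZRHK}. To our knowledge, matching upper and lower bounds on the number of moments have not been obtained.

We treat both the exact and the approximate problem. For polynomial costs satisfying Assumption \ref{A1}, we prove that the quadratic games are the only ones that close, even if nonlinear statistics are allowed. It matters that the coupling is through \emph{one} moment, as in \cite{FHT}: with two moments the statement is false. For deterministic convex analytic games satisfying Assumption \ref{A2}, we determine the worst-case number of moments needed for accuracy $\eps$, up to a constant in the exponent. It grows more slowly than every power of $1/\eps$, uniformly in the dimension, and faster than every power of $\log(1/\eps)$.

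Two tools are borrowed. Topological lower bounds on the number of continuous statistics are familiar, see e.g.\ \cite{Wa}. Weighted truncation of expansions in infinitely many variables is standard for parametric equations \cite{CDS,GO}. The results are stated in section 2 and proved in sections 3 and 4. Section 5 contains examples.

\section{Background and Main Results}

\paragraph{Microscopic Differential Game Model}
Let $\Phi$ be a real polynomial on $\R^d$ of degree $k\ge1$, with leading form $\Phi_k$. Put $\rho[\mu]=\int\Phi\,d\mu$. For $\bx\in\R^{dN}$ let $\mu^N_{\bx}=\frac1N\sum_m\delta_{x_m}$ and $\rho^N=\rho[\mu^N_{\bx}]$. Player $i$ moves by $dx_i=u_i\,dt+\sqrt{2\sigma}\,dB_i$, with independent Brownian motions and $\sigma\geq0$, and minimizes the expectation of
\[
\int_0^T\Big(\frac12|u_i|^2+l(x_i,\rho^N)\Big)dt+p(x_i(T),\rho^N(T)).
\]
For $d=1$ and $\sigma=0$ this is the classical coupling of \cite{FHT}, with $f=\bar m=\bar\alpha=0$, $\widehat m=\widehat\alpha=1$ and the opposite sign of $p$. For $d>1$ we take the controls in $\R^d$.

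\paragraph{Nash Equilibria and Mean Field Limit}
In terms of $\tau=T-t$, the value functions of a feedback Nash equilibrium solve
\begin{equation}\label{nash}
\partial_\tau V_i=\sigma\Delta_{\bx}V_i-\frac12|\nabla_{x_i}V_i|^2-\sum_{m\ne i}\nabla_{x_m}V_m\cdot\nabla_{x_m}V_i+l(x_i,\rho^N),\qquad V_i|_{\tau=0}=p(x_i,\rho^N).
\end{equation}
Write $DF(\mu,y)=\frac{d}{ds}F((1-s)\mu+s\delta_y)|_{s=0}$. Suppressing the arguments $\tau$ and $\mu$, the master equation for $U(\tau,x,\mu)$ reads
\begin{equation}\label{master}
\partial_\tau U(x)=\sigma\Delta U(x)-\frac12|\nabla U(x)|^2+\int\big(\sigma\Delta_z-\nabla U(z)\cdot\nabla_z\big)DU(x,z)\,d\mu(z)+l(x,\rho[\mu]),
\end{equation}
with $U|_{\tau=0}=p(x,\rho[\mu])$.

We only use local solutions. A \emph{smooth solution} of \eqref{nash} is a $C^\infty$ solution on $[0,\tau_0)\times\Omega$, for some $\tau_0>0$ and some nonempty open $\Omega\subset\R^{dN}$. A smooth solution of \eqref{master} is defined for $0\le\tau<\tau_0$, for $x$ in some open ball and for probability measures $\mu$ with finite support in that ball. For every number of atoms, it is required to be $C^\infty$ jointly in $\tau$, $x$, the atoms and their weights, including zero weights. For $\sigma=0$ the system \eqref{nash} is in general ill posed \cite{Br}, but for analytic data it has a smooth solution by the Cauchy--Kovalevskaya theorem.

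\begin{definition}\label{D1}
A smooth solution of \eqref{nash}, respectively of \eqref{master}, \emph{closes with $n$ statistics} if on its domain
\[
V_1(\tau,\bx)=W(\tau,x_1,Z(\bx)),\qquad\text{respectively}\qquad U(\tau,x,\mu)=W(\tau,x,Z(\mu)),
\]
where $Z$ is a continuous map into $\R^n$ and $W$ is an arbitrary function. Measures carry the weak topology.
\end{definition}

\paragraph{Exact Closure}
Let $I$ be the interior of the interval $\Phi(\R^d)$.

\begin{assumption}\label{A1}\leavevmode
\begin{itemize}
\item[i)] The costs $l$ and $p$ are polynomials in $x$ whose coefficients are real analytic functions of $\rho\in\R$. At least one of them depends on $\rho$.
\item[ii)] For each $\rho\in I$ there is $C$ with $l(x,\rho),\,p(x,\rho)\ge-C(1+|x|^2)$ for all $x$.
\item[iii)] $\Phi_k(x)\ne0$ for all $x\in\R^d\setminus\{0\}$.
\end{itemize}
\end{assumption}
Condition ii) holds for all convex costs. Condition iii) is automatic for $d=1$ and holds for $\Phi=|x|^2$ in every dimension. We call the game \emph{quadratic} if $l$ and $p$ have degree at most two in $x$.

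\begin{theorem}\label{T1}
Let Assumption \ref{A1} hold and let $\sigma\ge0$.
\begin{itemize}
\item[a)] Equation \eqref{master} has a smooth solution that closes with finitely many statistics if and only if the game is quadratic. In that case the moments of degree at most $k$ suffice.
\item[b)] If the game is not quadratic, then for every $n$ and all sufficiently large $N$, no smooth solution of \eqref{nash} closes with $n$ statistics.
\item[c)] If the game is not quadratic, the following holds for every $\rho_0\in I$ outside a discrete set. Replace $\rho^N$ in \eqref{nash} by $\rho_0+\theta(\rho^N-\rho_0)$. For all but countably many $\theta\in\R$ and for every $N\geq2$, no smooth solution closes with fewer than $N-1$ statistics.
\end{itemize}
\end{theorem}
For $d=1$ the bound in c) is attained by $Z=(x_2,\dots,x_N)$. The states of the opponents then cannot be compressed at all.

\paragraph{Approximate Closure}
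Now let $\sigma=0$ and allow $l$ to depend on time. Fix $T>0$ and $K\ge2$. All norms on $\R^d$ and $\C^d$ are Euclidean.

\begin{assumption}\label{A2}
The real functions $l(t,x,\rho)$ and $p(x,\rho)$ are convex in $x$ for $t\in[0,T]$ and $|\rho|\le1$. They extend holomorphically to the complex $1/K$-neighborhood of $[0,T]\times\R^d\times[-1,1]$, and there
\[
|l|,\ |p|,\ |\Phi|\le Ke^{K|x|}.
\]
\end{assumption}
The dimension $d$ and the degree of $\Phi$ are unrestricted, and Assumption \ref{A1} is not imposed. Let $B$ be the closed unit ball of $\R^d$. A \emph{forecast} at time $t_0\in[0,T)$ is a continuous function $r:[t_0,T]\to[-1,1]$. For $y\in B$ let $X^r(\cdot,y)$ be the unique minimizer of the strictly convex functional
\begin{equation}\label{cost}
\int_{t_0}^T\Big(\frac12|\dot X|^2+l(t,X,r(t))\Big)dt+p(X(T),r(T)),\qquad X(t_0)=y.
\end{equation}
Put $F(r,y)=\Phi(X^r(\cdot,y))$. A population $\mu$ on $B$ that acts on the forecast $r$ produces the path $\int F(r,y)\,d\mu(y)$. The forecast is an \emph{equilibrium} for $(t_0,\mu)$ if this path equals $r$. This is the Lagrangian form of the MFG system. Other bounds on the support and on the equilibrium reduce to these by rescaling $x$ and $\Phi$.

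\begin{definition}
Functions $\phi_1,\dots,\phi_n\in C(B)$ are \emph{$\eps$-sufficient} if
\[
\Big\|r-\int F(r,y)\,d\mu'(y)\Big\|_\infty\le\eps
\]
for all $t_0$, all probability measures $\mu,\mu'$ on $B$ with $\int\phi_a\,d\mu=\int\phi_a\,d\mu'$ for $a=1,\dots,n$, and every equilibrium $r$ for $(t_0,\mu)$.
\end{definition}
Thus a population that mistakes itself for another one with the same $n$ moments makes a forecast error of at most $\eps$. Uniqueness of equilibria is not required. Let $\mathcal N(\eps)$ be the least $n$ such that every game satisfying Assumption \ref{A2}, in every dimension, has $n$ functions that are $\eps$-sufficient. The functions may depend on the game.

\begin{theorem}\label{T2}
There are $c,C,\eps_0>0$, depending only on $T$ and $K$, such that
\[
\exp\Big(c\sqrt{\log(1/\eps)}\Big)\le\mathcal N(\eps)\le\exp\Big(C\sqrt{\log(1/\eps)}\Big),\qquad 0<\eps<\eps_0.
\]
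In the upper bound the $\phi_a$ can be chosen to be polynomials.
\end{theorem}
Corollary \ref{C1} transfers the upper bound to value functions, for short horizons and for a class of monotone games.

\section{Exact Closure}

We expand the value function in powers of $\tau$ and follow the moment of highest degree in each coefficient. These leading terms are governed by a homogeneous control problem for a single player. We show that they cannot all vanish from some order on.

\paragraph{A Rank Criterion}

\begin{lemma}\label{Lrank}\leavevmode
\begin{itemize}
\item[i)] If $\psi_1,\dots,\psi_n$ are polynomials on $\R^d$ of distinct positive degrees, there are $\omega,y_1,\dots,y_n\in\R^d$ with $\det(\omega\cdot\nabla\psi_a(y_b))_{a,b}\ne0$.
\item[ii)] Let $v$ be smooth on $[0,\tau_0)\times\Omega$, and let its Taylor coefficients $v_j$ at $\tau=0$ extend analytically to $\R^{dN}$. Suppose that for some $n\le N-1$, some $j_1,\dots,j_n$ and some $\omega\in\R^d$,
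\[
J:=\det\big(\omega\cdot\nabla_{x_{b+1}}v_{j_a}\big)_{1\le a,b\le n}
\]
is nonzero at a point of $\R^{dN}$. If $v=W(\tau,x_1,Z(\bx))$ with $Z:\Omega\to\R^{n'}$ continuous, then $n'\ge n$.
\end{itemize}
\end{lemma}
\begin{proof}
i) Choose $\omega$ at which none of the leading forms vanishes. The polynomials $\frac{d}{ds}\psi_a(s\omega)$ are nonzero and have distinct degrees, so they are linearly independent. Hence suitable points $y_b\in\R\omega$ exist.

ii) By analyticity, $J\neq0$ at some point of $\Omega$. Starting from this point, move $x_{b+1}$ by $s_b\omega$ for $b=1,\dots,n$. The map $s\mapsto(v_{j_a})_a$ is injective near $s=0$. Two configurations with the same $x_1$ and the same $Z$ have the same $v$ for all $\tau$, and thus the same Taylor coefficients. Hence $s\mapsto Z$ is a continuous injection of a ball of $\R^n$ into $\R^{n'}$. Invariance of domain gives $n'\ge n$.
\end{proof}

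\paragraph{The Homogeneous Problem}

\begin{lemma}\label{Lhom}
Let $P,Q\ge0$ be homogeneous polynomials of degrees $w\geq3$ and $2w-2$, not both zero. Let $\Phi_k$ satisfy Assumption \ref{A1} iii), and let $\chi\in\{0,1\}$. Define formal series $H=\sum_j\tau^jH_j(y)$ and $G=\sum_j\tau^jG_j(y)$ with polynomial coefficients by
\begin{subequations}\label{HG}
\begin{align}
\partial_\tau H+\tfrac12|\nabla H|^2&=Q,& H_0&=P,\label{H}\\
\partial_\tau G+\nabla H\cdot\nabla G&=\chi\Phi_k,& G_0&=(1-\chi)\Phi_k.\label{G}
\end{align}
\end{subequations}
Then $G_j\ne0$ for infinitely many $j$.
\end{lemma}
\begin{proof}
Suppose that $G$ is a polynomial in $(\tau,y)$. For $z\in\R^d$ let $\xi_z$ be the maximal forward solution of
\[
\xi''=\nabla Q(\xi),\qquad\xi(0)=z,\qquad\xi'(0)=\nabla P(z).
\]
By \eqref{H}, the formal solution of $\xi'=\nabla H(\tau,\xi)$, $\xi(0)=z$, solves the same problem. It is therefore the Taylor series of $\xi_z$. By \eqref{G},
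\begin{equation}\label{along}
G(\tau,\xi_z(\tau))=(1-\chi)\Phi_k(z)+\chi\int_0^\tau\Phi_k(\xi_z(s))\,ds
\end{equation}
holds as an identity of formal series. Both sides are analytic in $\tau$, so it holds as long as $\xi_z$ exists. Euler's identity gives
\begin{equation}\label{virial}
(|\xi_z|^2)'(0)=2wP(z)\ge0,\qquad(|\xi_z|^2)''=2|\xi_z'|^2+(4w-4)Q(\xi_z)\ge0.
\end{equation}
Hence $|\xi_z|^2$ is convex and nondecreasing.

Every point $(\tau,y)$ with $\tau>0$ lies on one of these curves. Indeed, since $P,Q\ge0$, the functional
\[
P(\xi(0))+\int_0^\tau\Big(\frac12|\xi'|^2+Q(\xi)\Big)ds
\]
has a minimizer among $H^1$ paths with $\xi(\tau)=y$. Its Euler--Lagrange equation and natural boundary condition say that it equals $\xi_z$ with $z=\xi(0)$. Since $|\xi_z|\le|y|$ on $[0,\tau]$, equation \eqref{along} yields
\[
|G(\tau,y)|\le C\tau^\chi|y|^k\qquad\text{for all }\tau>0,\ y\in\R^d.
\]
As $G$ is a polynomial, $G_j=0$ for $j>\chi$. Thus $G=\tau^\chi\Phi_k$.

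Inserting this in \eqref{along} and differentiating shows that $\Phi_k(\xi_z)$ is constant for every $z$. Since $|\Phi_k(y)|\ge c|y|^k$, the curve $\xi_z$ is bounded and exists for all $\tau\geq0$. A bounded, convex, nondecreasing function on $[0,\infty)$ is constant. So \eqref{virial} gives $P(z)=Q(z)=0$ for every $z$, a contradiction.
\end{proof}

\paragraph{Taylor Coefficients}
Assume that the game is not quadratic, and put
\[
w=\max\{\deg_xp,\ 1+\tfrac12\deg_xl\},\qquad\kappa=w-2.
\]
By Assumption \ref{A1} i) and ii), the degree of $l$ is even if it exceeds two. Hence $w\geq3$ is an integer. Let $P(\cdot,\rho)$ and $Q(\cdot,\rho)$ be the homogeneous parts of $p$ and $l$ of degrees $w$ and $2w-2$. By ii), both are nonnegative for $\rho\in I$. Set
\[
(\chi,\gamma)=(0,\partial_\rho p)\quad\text{if $p$ depends on $\rho$},\qquad(\chi,\gamma)=(1,\partial_\rho l)\quad\text{otherwise}.
\]
We call $\rho_0\in I$ \emph{regular} if $(P,Q)(\cdot,\rho_0)\not\equiv0$ and $\gamma(\cdot,\rho_0)\not\equiv0$. By analyticity, only a discrete set of points is not regular. Define $H_j(y,\rho)$ and $G_j(y,\rho)$ by \eqref{HG}.

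For $m\ge k$ let $\A_m$ be the algebra of functions of $\mu$ generated by the analytic functions of $\rho[\mu]$ and by the moments of degree at most $m$. Put $\A_m=\R$ for $m<k$, and $\A=\bigcup_m\A_m$. Since $D(\int q\,d\mu)=q(y)-\int q\,d\mu$, the operator $D$ maps $\A_m$ to polynomials in $y$ of degree at most $m$ with coefficients in $\A_m$.

\begin{lemma}\label{Ltaylor}
Let $m_j=k+(j-\chi)\kappa$. The Taylor coefficients $U_j$ of a smooth solution of \eqref{master} are determined by the data. They belong to $\A_{m_j}[x]$, and the homogeneous part of $DU_j(x,\mu,y)$ of degree $m_j$ in $y$ is
\[
\gamma(x,\rho[\mu])\,G_j(y,\rho[\mu]).
\]
\end{lemma}
\begin{proof}
We have $U_0=p$ and
\begin{equation}\label{rec}
\begin{split}
(j+1)U_{j+1}(x)={}&\sigma\Delta U_j(x)+\sigma\int\Delta_zDU_j(x,z)\,d\mu(z)+\mathbf 1_{j=0}\,l\\
&-\sum_{a+b=j}\Big(\frac12\nabla U_a(x)\cdot\nabla U_b(x)+\int\nabla U_a(z)\cdot\nabla_zDU_b(x,z)\,d\mu(z)\Big).
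\end{split}
\end{equation}
We show by induction that $U_j\in\A_{m_j}[x]$ and $\deg_xU_j\le w+j\kappa$. Both hold for $j=0$. The last integrand has degree at most
\[
(w+a\kappa-1)+(m_b-1)=m_{j+1}
\]
in $z$, and $m_{j+1}\ge k$. Hence $U_{j+1}\in\A_{m_{j+1}}[x]$. The terms $\nabla U_a(x)\cdot\nabla U_b(x)$ and $\mathbf 1_{j=0}\,l$ have degree at most $w+(j+1)\kappa$ in $x$. All other terms have degree at most $w+j\kappa$. This completes the induction. Since $\kappa>0$, it also shows that the parts of the $U_j$ of degree $w+j\kappa$ satisfy the recursion given by \eqref{H}. They are therefore the $H_j$.

Let $\Gamma_j$ be the part of $DU_j$ of degree $m_j$ in $y$, so that $\Gamma_0=(1-\chi)\gamma\Phi_k$. Apply $D$ to \eqref{rec}. Whenever $D$ falls on a coefficient in $\A_{m_j}$, the result has degree at most $m_j<m_{j+1}$ in $y$. The term $\sigma\Delta_yDU_j$ also has lower degree. So degree $m_{j+1}$ can arise in only two ways. The first is that $D$ falls on $d\mu(z)$ in the last integral. The second is the term $Dl=\partial_\rho l\,(\Phi(y)-\rho)$ for $j=0$, and $k=m_1$ holds exactly when $\chi=1$. Thus
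\[
(j+1)\Gamma_{j+1}=-\sum_{a+b=j}\nabla H_a(y)\cdot\nabla_y\Gamma_b+\mathbf 1_{j=0}\,\chi\gamma\Phi_k.
\]
By \eqref{G}, the solution is $\Gamma_j=\gamma G_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
\emph{The quadratic case.} This direction is the usual ansatz, compare \cite{LLS}. Let $M=(\int y^\beta d\mu)_{1\le|\beta|\le k}$ and seek $U=\sum_{|\alpha|\le2}c_\alpha(\tau,M)x^\alpha$. The operator $\nabla U(z)\cdot\nabla_z-\sigma\Delta_z$ preserves the polynomials of degree at most $k$. Hence \eqref{master} holds if
\[
\partial_\tau c_\alpha+b(M,c)\cdot\nabla_Mc_\alpha=a_\alpha(M,c),
\]
with analytic coefficients and analytic initial data. The vector field $b$ is the same for all $\alpha$. The method of characteristics gives a smooth solution for small $\tau$ on any bounded set of $M$.

\emph{Necessity in a), and b).} Let the game be non-quadratic. For $R\in\A[x]$,
\begin{equation}\label{chain}
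\nabla_{x_m}\big[R(x_i,\mu^N_{\bx})\big]=\mathbf 1_{m=i}\nabla R(x_i,\mu^N_{\bx})+\frac1N\nabla_yDR(x_i,\mu^N_{\bx},x_m).
\end{equation}
Insert this in the recursion for the Taylor coefficients $V_{i,j}$ of \eqref{nash}. Each sum $\frac1N\sum_{m\ne i}$ is an integral against $\mu^N_{\bx}$, minus $1/N$ times the term $m=i$. The terms with no remaining factor $1/N$ are those of \eqref{rec}. By induction,
\begin{equation}\label{VU}
V_{i,j}(\bx)=U_j(x_i,\mu^N_{\bx})+\frac1NR_j\Big(x_i,\mu^N_{\bx},\frac1N\Big),
\end{equation}
where $R_j$ is a fixed polynomial in its last argument with coefficients in $\A[x]$. In particular, all these coefficients are analytic on $\R^{dN}$.

Fix $n$ and a regular $\rho_0$. Choose $z$ with $\Phi(z)=\rho_0$ and $x$ with $\gamma(x,\rho_0)\ne0$. By Lemma \ref{Lhom} there are $j_1<\dots<j_n$ with $G_{j_a}(\cdot,\rho_0)\ne0$. By Lemma \ref{Ltaylor}, the polynomials $\psi_a=DU_{j_a}(x,\delta_z,\cdot)$ have the distinct positive degrees $m_{j_a}$. Take $\omega$ and $y_b$ from Lemma \ref{Lrank} i), and consider
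\[
\bx=(x,y_1,\dots,y_n,z,\dots,z)\in\R^{dN}.
\]
As $N\to\infty$, all moments of $\mu^N_{\bx}$ converge to those of $\delta_z$. By \eqref{chain} and \eqref{VU},
\[
N^nJ(\bx)\longrightarrow\det(\omega\cdot\nabla\psi_a(y_b))\ne0,
\]
both for $v=V_1$ and for $v=U(\tau,x_1,\mu^N_{\bx})$. By Lemma \ref{Lrank} ii), both functions need at least $n$ statistics for large $N$. Since $n$ is arbitrary, a) and b) follow.

\emph{Part c).} Fix a regular $\rho_0$ and $N\ge2$. We compute with formal series in $\tau$, whose coefficients are analytic in $(\theta,\bx)$. At $\theta=0$ we have $V_i=h(\tau,x_i)$, where
\[
\partial_\tau h=\sigma\Delta h-\tfrac12|\nabla h|^2+l(\cdot,\rho_0),\qquad h_0=p(\cdot,\rho_0).
\]
As before, $h_j$ has degree at most $w+j\kappa$, and its part of that degree is $H_j$. Linearize \eqref{nash} at $\theta=0$, where $\nabla_{x_m}V_1=0$ for $m\neq1$. This shows that $\partial_\theta V_1|_{\theta=0}$ is the sum of $\frac1N\sum_{m\ge2}\Psi(\tau,x_1,x_m)$ and a series independent of $x_2,\dots,x_N$. Here
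\begin{align*}
\partial_\tau\Psi&=\big(\sigma\Delta_x+\sigma\Delta_y-\nabla h(x)\cdot\nabla_x-\nabla h(y)\cdot\nabla_y\big)\Psi+\partial_\rho l(x,\rho_0)(\Phi(y)-\rho_0),\\
\Psi_0&=\partial_\rho p(x,\rho_0)(\Phi(y)-\rho_0).
\end{align*}
Among the four operators only $\nabla h(y)\cdot\nabla_y$ raises the degree in $y$. By induction, $\Psi_j$ has degree at most $m_j$ in $y$, and its part of that degree is $\gamma G_j$.

Take $n=N-1$, choose $x$ and $j_a$ as above, and apply Lemma \ref{Lrank} i) to $\psi_a=\Psi_{j_a}(x,\cdot)$. At $\bx=(x,y_1,\dots,y_{N-1})$ we obtain
\[
J=(\theta/N)^{N-1}\big(\det(\omega\cdot\nabla\psi_a(y_b))+\mathcal O(\theta)\big).
\]
This is a nonzero analytic function of $\theta\in\R$, so it has countably many zeros. For every other $\theta$, Lemma \ref{Lrank} ii) applies. It remains to take the union of the exceptional sets over $N$.
\end{proof}

\begin{remark}
The Taylor coefficients of $V_1$ on $\Omega$ involve only the costs on $\Omega$. Hence the obstruction persists if the polynomials are cut off elsewhere to make the costs globally Lipschitz, as is required in \cite{FHT}. It concerns the representation of the value function as the population varies. It does not contradict the limit system of \cite{FHT}, which follows a single flow of distributions.
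\end{remark}

\section{Approximate Closure}

In this section all constants depend only on $T$ and $K$. By Cauchy's estimate on complex lines, the derivatives of $l$, $p$ and $\Phi$ are bounded in operator norm on bounded subsets of the $1/(2K)$-neighborhood, independently of $d$.

\paragraph{Analytic Dependence}
We put $\tau=T-t_0$ and $t=T-\tau+\tau s$, and regard paths and forecasts as functions of $s\in[0,1]$. We write $F(\tau,r,y)$ to display the dependence on $\tau$.

\begin{lemma}\label{Lhol}
There are $\eta,C>0$ with the following properties.
\begin{itemize}
\item[i)] For every $\tau^*\in(0,T]$, every forecast $r^*$ and every $y\in B$, the map $(\tau,r)\mapsto F(\tau,r,y)$ extends holomorphically to the ball $|\tau-\tau^*|+\|r-r^*\|_\infty<\eta$ of $\C\times C([0,1];\C)$. The extension is continuous in $y$ and satisfies $\|F\|_\infty\le C$.
\item[ii)] If $r$ is an equilibrium, then $r$ and all $F(\tau,r,y)$, $y\in B$, extend holomorphically in $s$ to the complex $\eta$-neighborhood of $[0,1]$, with modulus at most $C$.
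\end{itemize}
\end{lemma}
\begin{proof}
Convexity gives $l,p\ge-C(1+|x|)$. Comparing the minimizer of \eqref{cost} with the constant path, we get
\[
\|\dot X\|_{L^2}^2\le C(1+\|X\|_\infty)\le C(2+\sqrt T\,\|\dot X\|_{L^2}).
\]
Hence $\|X\|_\infty\le C$. By convexity, the minimizer is the only real solution of the Euler--Lagrange equation. In the variable $s$ this equation reads $\mathcal E=0$, where
\[
\mathcal E(s)=X(s)-y+\tau s\nabla p(X(1),r(1))+\tau^2\int_0^1\min(s,s')\,\nabla l(T-\tau+\tau s',X(s'),r(s'))\,ds'.
\]
In particular, $\|X'\|_\infty\le C$.

i) As a function of $(X,\tau,r,y)$, the map $\mathcal E$ is holomorphic and bounded on a complex ball of fixed radius around each real solution. At such a solution, $\partial_X\mathcal E$ is the identity plus a compact operator on $C([0,1];\C^d)$. Let $A(s)$ and $A_1$ be the Hessians in $x$ of $l$ and $p$ along the solution. They are bounded and positive semidefinite. If $\partial_X\mathcal E\,(f+Y)=f$, then
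\[
Y''=\tau^2A(Y+f),\qquad Y(0)=0,\qquad Y'(1)=-\tau A_1(Y+f)(1).
\]
Multiplying by $\overline Y$, integrating and dropping the nonnegative terms gives
\[
\|Y\|_\infty^2\le\|Y'\|_{L^2}^2\le C\|f\|_\infty\|Y\|_\infty.
\]
By the Fredholm alternative, $\partial_X\mathcal E$ is invertible, with inverse bounded by $C$. The holomorphic implicit function theorem now applies on a ball whose radius depends only on these bounds. For real parameters the resulting solution is real, by uniqueness. For $\tau\in(0,T]$ and a forecast $r$ it is therefore the minimizer.

ii) Let $r$ be an equilibrium for $\mu$. The curve $s\mapsto X^r(s,\cdot)$ solves the ordinary differential equation
\[
X''=\tau^2\nabla l\Big(T-\tau+\tau s,\ X,\ \int\Phi(X)\,d\mu\Big)
\]
in the Banach space $C(B;\C^d)$. The right-hand side is holomorphic and bounded on a ball of fixed radius around each point $(s,X^r(s,\cdot))$. Picard iteration extends the curve to a disc of fixed radius around each $s\in[0,1]$. The extensions agree on overlaps by the identity theorem. We apply $\Phi$ to obtain the claim for $F$, and integrate against $\mu$ to obtain it for $r$.
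\end{proof}

\paragraph{Upper Bound}

\begin{proof}[Proof of the upper bound in Theorem \ref{T2}]
Let $\mathcal S$ be the set of pairs $(\tau,r)$ such that $r$ is an equilibrium for some $(T-\tau,\mu)$. It suffices to approximate all functions
\begin{equation}\label{family}
y\mapsto F(\tau,r,y)(s),\qquad(\tau,r)\in\mathcal S,\quad s\in[0,1],
\end{equation}
within $\eps/2$, uniformly on $B$, by elements of one linear space of the stated dimension.

Let $\mathsf T_j$ be the Chebyshev polynomials of $[0,1]$, so that $|\mathsf T_j|\le1$ there. Write $r=\sum_jr_j\mathsf T_j$, and let $F_i$ be the Chebyshev coefficients of $F$. Each coefficient is a linear functional of norm at most $2$ on $C([0,1])$. We describe $(\tau,r)$ by the sequence $\zeta=(\zeta_1,\zeta_2,\dots)=(\tau,r_0,r_1,\dots)$. By Lemma \ref{Lhol} ii) and the geometric decay of the Chebyshev coefficients of analytic functions, there is $a>0$ such that on $\mathcal S$
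\begin{equation}\label{decay}
|\zeta_j|\le Ce^{-3aj},\qquad|F_i(\zeta,y)|\le Ce^{-3ai}.
\end{equation}

Choose $\eta_1>0$ with $\eta_1\sum_{j\ge1}e^{-aj}<\eta$. There is a set of at most $C$ centers $\zeta^*\in\mathcal S$ such that each $\zeta\in\mathcal S$ satisfies, for one of them,
\begin{equation}\label{cell}
|\zeta_j-\zeta_j^*|\le\eta_1e^{-2aj}\qquad\text{for all }j\ge1.
\end{equation}
Indeed, by \eqref{decay} this inequality is automatic beyond a fixed index. For the remaining coordinates we take a finite grid and choose a center in each cell that meets $\mathcal S$.

Fix such $\zeta$ and $\zeta^*$, and consider the function of one complex variable
\[
g(\lambda)=F_i\Big(\big(\zeta_j^*+\lambda^j(\zeta_j-\zeta_j^*)\big)_{j\ge1},\,y\Big).
\]
By \eqref{cell} and Lemma \ref{Lhol} i), it is holomorphic and bounded by $C$ for $|\lambda|<e^a$. Hence $F_i(\zeta,y)=g(1)$ differs by at most $Ce^{-aL}$ from the sum of the Taylor coefficients of $g$ at zero of order at most $L$. By the chain rule, this sum is
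\[
\sum_{\nu_1+2\nu_2+3\nu_3+\dots\le L}\frac{(\zeta-\zeta^*)^\nu}{\nu!}\ \partial_\zeta^\nu F_i(\zeta^*,y).
\]

As test functions we take the real continuous functions $y\mapsto\partial_\zeta^\nu F_i(\zeta^*,y)$, for all centers, all $i\le L$ and all these $\nu$. By \eqref{decay}, their span approximates \eqref{family} within $C(L+1)e^{-aL}$. The multi-indices with $\sum_jj\nu_j=\ell$ are the partitions of $\ell$, and there are at most $e^{\pi\sqrt{2\ell/3}}$ of them \cite[Chapter 14]{Ap}. The number of test functions is therefore at most
\[
C(L+1)^2e^{\pi\sqrt{2L/3}}.
\]
For some $L\le C\log(1/\eps)$ the error is at most $\eps/4$. The coefficients in the approximation are bounded uniformly on $\mathcal S\times[0,1]$. By the Weierstrass theorem we may thus replace each test function by a polynomial, at a total additional error of $\eps/4$.
\end{proof}

\begin{corollary}\label{C1}
Let Assumption \ref{A2} hold. Suppose either that $T\le T_0$, for a suitable $T_0=T_0(K)>0$, or that $l=l_0(t,x)+\rho\,\Phi(x)$ and $p=p(x)$. Let $\mu$ and $\mu'$ agree on an $\eps$-sufficient family, and let $r$ and $r'$ be equilibria for $(t_0,\mu)$ and $(t_0,\mu')$. Then the minimal costs \eqref{cost} under $r$ and $r'$ differ by at most $C\eps$ for every $y\in B$.
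\end{corollary}
\begin{proof}
By sufficiency, $r-r'=\int(F(r,y)-F(r',y))\,d\mu'+E$ with $\|E\|_\infty\le\eps$.

For $T\le1$ the bounds in the proof of Lemma \ref{Lhol} i) depend only on $K$, and $\|\partial_r\mathcal E\|\le CT$. So for small $T$ the map $F(\cdot,y)$ is $\frac12$-Lipschitz on forecasts, and $\|r-r'\|_\infty\le2\eps$.

In the second case we use the monotonicity argument of \cite{LL}. Adding the optimality inequalities of $X^r$ and $X^{r'}$ gives $\int(r-r')(F(r,y)-F(r',y))\,dt\le0$. Hence $\|r-r'\|_{L^2}\le\sqrt T\eps$.

In both cases the claim follows by using each of the two bounded minimizers as a competitor for the other.
\end{proof}

\paragraph{Lower Bound}
We construct a game in which the majority of the players can broadcast any of $2^m$ signals through the moment. A small minority consists of $2^m$ types. At the final time only the type that matches the signal contributes to the moment. A sufficient family must then keep track of all types.

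\begin{proof}[Proof of the lower bound in Theorem \ref{T2}]
Let $x=(v,z,b,e)\in\R^m\times\R^m\times\R^m\times\R$. For $j=1,\dots,m$ put
\[
f_j(t)=\beta^j\cos\frac{j\pi t}T,\qquad q_j(t)=\frac{2\beta^j}{T\,t}\Big(1-\cos\frac{j\pi t}T\Big).
\]
These functions are entire. We fix $\beta=\beta(T)\in(0,\frac12]$ so small that the vectors $f''(t)$ and $q(t)$ have norm at most $1$ for all complex $|t|\le T+1$ and all $m$. Define
\[
l=f''(t)\cdot z+\rho\,q(t)\cdot b,\qquad p=0,\qquad\Phi=v\cdot z+e\prod_{j=1}^m\beta^jb_j.
\]
The costs are linear in $x$. On the complex neighborhood we have $|l|\le3|x|$ and $|\Phi|\le|x|^2+|x|\exp|x|$. Hence Assumption \ref{A2} holds for every $K\geq2$ and every $m$.

Let $t_0=0$. Along optimal paths $v$ and $e$ are constant, and
\[
z(t)=z(0)+f(t)-f(0),\qquad b(t)=b(0)-\int_0^T\min(t,t')\,q(t')\,r(t')\,dt'.
\]
So there is $C_0=C_0(T)\ge1$ such that, for $y\in B$, the map $F(\cdot,y)$ is bounded by $C_0$ and $C_0$-Lipschitz on forecasts. For $\alpha\in\{-1,1\}^m$ consider the following points of $B$:
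\[
x_\alpha=\big((\beta^j\alpha_j)_j,\ f(0),\ 0,\ 0\big),\qquad y_\alpha=\big(0,\ 0,\ (\beta^{3j}\alpha_j)_j,\ \tfrac12\big).
\]
For every forecast $r$,
\[
F(r,x_\alpha)=r_\alpha:=\sum_{j=1}^m\beta^{2j}\alpha_j\cos\frac{j\pi t}T,\qquad\|r_\alpha\|_\infty\le\frac13.
\]
By orthogonality of the cosines, a player who starts at $y_{\alpha'}$ and acts on $r_\alpha$ ends with $b_j(T)=\beta^{3j}(\alpha_j'+\alpha_j)$. With $\Lambda=\beta^{2m(m+1)}$ this gives
\begin{equation}\label{diag}
|F(r_\alpha,y_{\alpha'})(T)|=2^{m-1}\Lambda\,\mathbf 1_{\alpha=\alpha'}.
\end{equation}

Now let $\phi_1,\dots,\phi_n$ be given, with $n\le2^m-2$. Some nonzero signed measure on the $2^m$ points $y_\alpha$ annihilates these functions and the constants. After normalization it equals $\nu^+-\nu^-$, with probability measures $\nu^\pm$ of disjoint support. Choose $\alpha$ with $\nu^+(\{y_\alpha\})\ge2^{-m}$, and put
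\[
\mu^\pm=(1-\vartheta)\delta_{x_\alpha}+\vartheta\nu^\pm,\qquad\vartheta=\frac{\Lambda}{16C_0^2}.
\]
The measures $\mu^\pm$ agree on all $\phi_a$. The map $r\mapsto(1-\vartheta)r_\alpha+\vartheta\int F(r,y)\,d\nu^+$ is a contraction of the set of forecasts into itself. Its fixed point $r$ is an equilibrium for $(0,\mu^+)$, and $\|r-r_\alpha\|_\infty\le2C_0\vartheta$. By \eqref{diag},
\[
\Big|r(T)-\int F(r,y)(T)\,d\mu^-\Big|=\vartheta\Big|\int F(r,y)(T)\,d(\nu^+-\nu^-)\Big|\ge\vartheta\Big(\frac\Lambda2-4C_0^2\vartheta\Big)=\frac{\Lambda^2}{64C_0^2}.
\]
Thus $\mathcal N(\eps)\ge2^m-1$ whenever $\eps<\beta^{4m(m+1)}/(64C_0^2)$. For small $\eps$, the largest such $m$ is at least $c\sqrt{\log(1/\eps)}$.
\end{proof}

\begin{remark}
The dimension $3m+1$ of this example and the degree of $\Phi$ grow like $\sqrt{\log(1/\eps)}$. The lower bound is a statement about the class of games. We do not claim it for one fixed game.
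\end{remark}

\section{Examples}

\paragraph{A Quartic Model}
Let $\Phi=|x|^2$, $p=0$ and $l=V(x)+(1+\rho)|x|^2$. Here $V$ is a nonzero convex quartic form with $|V(x)|\le|x|^4$ on $\C^d$. Both assumptions hold, with $K$ independent of $d$. By Theorem \ref{T1}, no smooth solution of the master equation closes with finitely many statistics. For $\sigma=0$, Corollary \ref{C1} shows that $\exp(C\sqrt{\log(1/\eps)})$ polynomial moments determine the equilibrium costs on the unit ball up to $\eps$, in every dimension.

\paragraph{Discussion of the Assumptions}
Let $\sigma=0$. The function $U=p(x,\rho[\mu])$, which closes with one statistic, solves \eqref{master} if the running cost is
\[
l=\frac12|\nabla p|^2+\partial_\rho p\int\nabla p(z,\rho)\cdot\nabla\Phi(z)\,d\mu(z).
\]
This gives non-quadratic games that close, as soon as one of the following three hypotheses is dropped.
\begin{itemize}
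\item \emph{One moment.} Let $d=1$, $\Phi=x$ and $p=x^4+\rho x$. Then
$l=\frac12(4x^3+\rho)^2+x(\rho+4\int z^3d\mu)$ depends on two moments.
\item \emph{Definite leading form.} Let $d=2$ with coordinates $(x,y)$, and let $\Phi=xy$ and $p=(1+\rho^2)(x^2-y^2)^2$. Then $\nabla p\cdot\nabla\Phi=0$ and $l=\frac12|\nabla p|^2$.
\item \emph{Polynomial costs.} Let $d=1$, $\Phi=x+x^3/3$ and $p=\rho\arctan x$. Then
$l=\frac12\rho^2(1+x^2)^{-2}+\rho\arctan x$.
\end{itemize}
It is also essential that the statistics in Definition \ref{D1} do not depend on time. If only $p$ depends on $\rho$, the terminal value of the moment is a sufficient time-dependent statistic, although one has to solve the game to compute it.

\section{Conclusion}

For polynomial games satisfying Assumption \ref{A1}, coupling through one moment leads to a finite description of the population only in the quadratic case. For deterministic convex analytic games satisfying Assumption \ref{A2}, the same coupling makes approximation efficient. The players respond to a single analytic curve, and the resulting number of moments is governed by the growth of the partition function, uniformly in the dimension. We have not treated the non-local couplings of \cite{FHT}, and we do not know the order of $\mathcal N(\eps)$ in the presence of noise.

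\end{document}
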